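# The Proving Power of Conflict-Based Reductions for Concurrent Software

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction can make a concurrent program provable: the reduced system may have an inductive invariant in the verifier's logic although the full system has none. We determine when this happens for regular reductions and for dynamic transactions. We assume finitely many threads and variables, first-order assertions, and commutativity that is justified by read and write sets.

One regular reduction proves everything that a second one proves, over all structures, exactly when each interleaving of the first has an equivalent one in the second in which its prefixes occupy boundedly many intervals. A regular reduction with one interleaving per equivalence class adds proving power exactly when one of its loops consists of two independent groups of actions. It then does so already in linear integer arithmetic. Dynamic transactions add no proving power, even when they contain loops. This last result fails if movers are only required to commute semantically.

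## 1 Introduction

A model checker such as IC3 [2] proves safety by finding an inductive invariant in a fixed logic. If no such invariant exists, additional time does not help. For concurrent programs, the search is often combined with Lipton's reduction [18] or partial-order reduction [10]. A reduction can then shorten the search, or it can create an invariant where there was none.

The following program shows the second effect.

```
            initially a1 = a2 = 1
T1: repeat m times a1 = 2*a1;      T2: repeat m times a2 = 2*a2;
            finally assert(a1 == a2)
```

When the threads run in lockstep, the ratio of `a1` to `a2` is always 1 or 2, which linear arithmetic can express. In the full system, T1 may finish before T2 starts, and every invariant must then define $2^m$. Such examples are well known [8, 25]. They concern particular programs and schedules, and do not say which reductions have this power.

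Günther, Laarman, Sokolova and Weissenbacher [11] made Lipton's transactions depend on the current state and encoded them for IC3. They argue that it matters whether a reduction removes states, as transactions do, or only transitions, as sleep sets do. We show that the *existence* of proofs is governed by a different distinction.

Call a reduction *conservative* if every program that it makes provable is also provable without it. Our programs have finitely many threads and variables, the assertions are the first-order formulas over some structure, and actions are independent when their read and write sets do not conflict.

In Section 4, we compare any two regular reductions. Theorem 1 gives a combinatorial condition that is necessary and sufficient for one to be at least as strong as the other over all structures. Theorem 2 turns it into a decidable test of conservativity for reductions that keep one interleaving per class, and shows that this test is also exact for linear integer arithmetic. It follows that sleep sets with a fixed order are conservative, and that a strongest regular reduction need not exist.

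In Section 5, we treat the dynamic transactions of [11]. They fall outside Theorem 1, because their boundaries depend on data and shift when steps are reordered. Theorem 3 shows that they are conservative when their moving conditions exclude read/write conflicts.

All proofs are in Appendix A.

## 2 Motivating Examples

**Sequential composition.** Let one thread repeat an action $\alpha$ on a variable $a$, and let another repeat $\beta$ on $b$. A proof for the schedule $\alpha^*\beta^*$ can be given by assertions $\mathit{Init}\subseteq I_1\subseteq I_2$, where $\alpha$ preserves $I_1$, $\beta$ preserves $I_2$, and $I_2$ excludes the bad states.

The obvious invariant for all interleavings says that $a$ and $b$ arise from initial values by some number of iterations. That is not a first-order statement. The following one is:

$$\exists a_0,b_0\colon\ \mathit{Init}(a_0,b_0)\ \wedge\ \forall b'\,\big(I_1(a_0,b')\Rightarrow I_1(a,b')\big)\ \wedge\ \forall a'\,\big(I_2(a',b_0)\Rightarrow I_2(a',b)\big).$$

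It holds initially, both actions preserve it, and it implies $I_2(a,b)$. It describes a partial execution by its net effect, and records only that this effect respects the given proof in every context. Both of our translations use this device.

**Lockstep.** The formula above has one conjunct for each of two contiguous pieces of the reduced execution. Under the schedule $(\alpha\beta)^m$, the partial execution $\alpha^m$ falls into $m$ pieces. Theorem 1 shows that such unbounded fragmentation is precisely the obstacle to translating proofs.

**Dynamic transactions.** In [11], a read of a hash table bucket becomes a mover once the bucket is filled. Moving a step of one thread can therefore split or join the transactions of another. Our translation avoids this difficulty by evaluating the moving conditions in a serial execution, which the invariant describes with quantified variables.

## 3 Preliminaries

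We fix threads $1,\dots,n$, a finite set of actions $\Sigma=\Sigma_1\uplus\dots\uplus\Sigma_n$, and a finite set of variables. Each action $\alpha$ accesses the variables in $\mathrm{acc}(\alpha)$ and writes those in $\mathrm{wr}(\alpha)\subseteq\mathrm{acc}(\alpha)$. Both notations extend to sets of actions by union. Thread $i$ has a private variable $\ell_i$, which all its actions write and no other action accesses. The remaining variables are *shared*.

A *program* interprets these data in a first-order structure. Each variable holds a tuple of elements of fixed length, and $S$ is the set of valuations, or *states*. The program has definable sets $\mathit{Init},\mathit{Bad}\subseteq S$. The step relation $\xrightarrow{\alpha}$ is given by a formula over the old values of $\mathrm{acc}(\alpha)$ and the new values of $\mathrm{wr}(\alpha)$, and it leaves the other variables unchanged. Actions may block and may be nondeterministic.

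"Definable" always means first-order definable. A *Presburger program* is a program over $(\mathbb Z,0,1,+,<)$.

**Commutativity.** Sets $F,G\subseteq\Sigma$ are *independent* if $\mathrm{wr}(F)\cap\mathrm{acc}(G)=\mathrm{wr}(G)\cap\mathrm{acc}(F)=\emptyset$. Two actions *conflict* if they are not independent. We write $x\sim w$ if the word $w$ arises from $x$ by swapping adjacent independent actions.

The $j$-th action of thread $i$ in a word is the *event* $(i,j)$. Two words are equivalent exactly when they have the same labelled events and order conflicting events alike. We identify a prefix with its set of events where convenient.

**Proofs.** A *proof along* a finite automaton over $\Sigma$ assigns a definable set $I_q\subseteq S$ to each automaton state $q$, such that:

1. $\mathit{Init}\subseteq I_q$ if $q$ is initial;
2. $s\in I_q$, $s\xrightarrow{\alpha}s'$ and $q\xrightarrow{\alpha}q'$ imply $s'\in I_{q'}$;
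3. $I_q\cap\mathit{Bad}=\emptyset$ if $q$ is accepting.

This is an inductive invariant for the product of the program with a finite scheduler. The next, standard, fact lets us speak of provability along a regular language.

**Lemma 1.** *If a program has a proof along $\mathcal B$, and $\mathcal B$ accepts every word that $\mathcal A$ accepts, then it has a proof along $\mathcal A$.*

In a structure with quantifier elimination, every proof can be made quantifier-free. This covers linear real arithmetic, and linear integer arithmetic with divisibility predicates. In a structure that is expressive in Cook's sense [5], every safe program is provable and our questions are trivial.

**Reductions.** Let $L$ be a regular language that is closed under $\sim$, such as the set of interleavings of terminating paths in the threads' control flow graphs. A *regular reduction* of $L$ is a regular $R\subseteq L$ that meets every equivalence class in $L$. It is *minimal* if it meets each class exactly once. Sleep sets yield minimal regular reductions whenever a finite automaton chooses the order of exploration [7, 8].

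## 4 Regular Reductions

### 4.1 Comparison

**Definition 1 (strength).** For regular $R,R'\subseteq\Sigma^*$, we write $R\preceq R'$ if every program, over every structure, that is provable along $R$ is provable along $R'$. A regular reduction $R$ of $L$ is *conservative* if $R\preceq L$.

**Definition 2 (spread).** The *blocks* of a set $U$ of events in a word $w$ are the maximal intervals of $w$ that consist of events of $U$. For $x\sim w$, let $\mathrm{spread}(x,w)$ be the largest number of blocks that a prefix of $x$ has in $w$.

For independent $\alpha$ and $\beta$, every $x\sim\alpha^m\beta^m$ has $\mathrm{spread}(x,\alpha^m\beta^m)\le2$. In contrast, $\mathrm{spread}(\alpha^m\beta^m,(\alpha\beta)^m)=m$.

**Theorem 1 (comparison).** *For regular $R,R'\subseteq\Sigma^*$, the following are equivalent.*

1. *$R\preceq R'$.*
2. *There is a $k$ such that every $x\in R'$ has an equivalent $w\in R$ with $\mathrm{spread}(x,w)\le k$.*

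*If (2) fails, some program has a quantifier-free proof along $R$ and no first-order proof along $R'$.*

Given $k$, the translation of proofs is syntactic and works in every structure. The separating program is over a structure that we build for the purpose.

**Corollary 1.** *Let $\alpha,\beta$ be independent and $L=\{\alpha,\beta\}^*$. No regular reduction of $L$ is at least as strong as all others.*

### 4.2 Conservative Reductions

A nonempty word is *connected* if its letters cannot be partitioned into two nonempty independent sets. A *loop* of $R$ is a nonempty word that labels a closed path in the minimal deterministic automaton of $R$, after removal of the state from which nothing is accepted.

**Theorem 2 (dichotomy).** *For a minimal regular reduction $R$ of $L$, the following are equivalent.*

1. *$R$ is conservative.*
2. *Every Presburger program that is provable along $R$ is provable along $L$.*
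3. *Every loop of $R$ is connected.*

*The implication from (3) to (1) does not need minimality.*

Condition (3) is decidable, by a search over pairs of an automaton state and a set of letters seen. The theorem shows that the introductory example is typical: every minimal regular reduction that adds any proving power also proves a variant of that example.

**Corollary 2.** *For any fixed order on $\Sigma$, the lexicographically least words of the classes in $L$ form a conservative reduction. Monotonic partial-order reduction [14] with static conflicts is also conservative.*

The first of these reductions is the one that sleep sets with a fixed order compute.

## 5 Dynamic Reductions

As in [11], we now let $\ell_i$ include the program counter of thread $i$. The set $\mathit{Bad}$ consists of the states in which some thread is at its error location, which has no outgoing edge. An *invariant* of the full system is a set that contains $\mathit{Init}$, is closed under all steps, and is disjoint from $\mathit{Bad}$.

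### 5.1 Dynamic Movers

**Definition 3 (conflict-based moving conditions).** These are definable sets $c^R_\alpha\subseteq S$, one for each action, and $c^L_i\subseteq S$, one for each thread, that satisfy the following for all $\alpha\in\Sigma_i$ and $\beta\notin\Sigma_i$.

- **M1.** If $s\in c^R_\alpha$ and $s\xrightarrow{\alpha}s'\xrightarrow{\beta}s''$, then $\alpha$ and $\beta$ are independent. Moreover, the path $s\xrightarrow{\beta}t\xrightarrow{\alpha}s''$ obtained by swapping the two steps has $t\in c^R_\alpha$.
- **M2.** If $s\in c^L_i$ and $s\xrightarrow{\beta}s'$, then $s'\in c^L_i$. If in addition $\alpha$ is enabled at $s'$, then $\alpha$ and $\beta$ are independent.
- **M3.** From every state in $c^L_i$, thread $i$ alone can reach a state outside $c^L_i$.

The conditions may inspect the whole state, including the program counters of other threads. M1 and M2 correspond to the right- and left-moving conditions of [11], with absence of conflict as the reason for commutation. The set $c^L_i$ combines the conditions of the outgoing actions of thread $i$, and excludes its feedback locations. M3 is the requirement of [11] that post phases terminate.

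Over a memory of finitely many cells, the three heuristics of [11] are of this kind. Split each dereference into one action per target cell, and each compare-and-swap into a succeeding action and a read-only failing one. Each heuristic then guarantees that the conflicting actions of other threads stay disabled.

### 5.2 Elimination

**Definition 4 (transaction system).** Its states are pairs $(s,\varphi)$, where the phase $\varphi$ is $\mathrm{ext}$, $\mathrm{pre}_i$ or $\mathrm{post}_i$ for some $i$. A step $s\xrightarrow{\alpha}s'$ of thread $i$ is allowed when $\varphi\in\{\mathrm{ext},\mathrm{pre}_i,\mathrm{post}_i\}$. The new phase is

- $\mathrm{pre}_i$, if $\varphi\ne\mathrm{post}_i$ and $s\in c^R_\alpha$;
- otherwise $\mathrm{post}_i$, if $s'\in c^L_i$;
- otherwise $\mathrm{ext}$.

A *transaction proof* consists of definable sets $I_\varphi$, disjoint from $\mathit{Bad}$, such that $\mathit{Init}\subseteq I_{\mathrm{ext}}$ and $\{(s,\varphi)\mid s\in I_\varphi\}$ is closed under allowed steps.

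This is the reduced instrumented system of [11] with its dummy steps contracted. The block encoding of [11] also hides the states inside loop-free blocks. A definable invariant of that encoding gives a transaction proof, by adding its images under the finitely many initial parts of blocks.

**Theorem 3 (elimination).** *If a program has a transaction proof for some conflict-based moving conditions, then the full system has a definable invariant. Its formula can be computed from the formulas of the program, the conditions and the proof.*

Both phases of a transaction may contain loops, and no auxiliary variables are added to the program.

### 5.3 Limits

Lipton's definition, and the general one in [11], ask only that the transition relations commute. Theorem 3 does not extend that far, even for static movers.

**Proposition 1.** *There is a two-thread Presburger program with the following properties. Two of its actions commute, as relations, with all actions of the other thread. Treating them as right movers in Definition 4 admits a transaction proof. The full system has no definable invariant.*

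A conservative reduction can still make proofs much shorter. We show this for sets of clauses, the format that propositional IC3 learns.

**Proposition 2.** *There are Boolean programs with $n+1$ threads and conflict-based moving conditions that have transaction proofs with $O(n^2)$ clauses, whereas every clausal invariant of the full system over the program variables has at least $2^n$ clauses.*

## 6 Related Work

Farzan and Vandikas [8] and Shemer et al. [25] give programs whose linear proofs depend on the choice of schedule, and they search for schedule and proof together. Farzan, Klumpp and Podelski [7] parameterize minimal reductions by preference orders. Nagasamudram, Banerjee and Naumann [21] study which alignments relational Hoare logics can represent. We know of no earlier characterization of when one reduction preserves all first-order proofs of another.

The combinatorial notions come from trace theory. Hashiguchi [12] introduced the rank of a language to show that its closure under $\sim$ is regular. For $R'=L$, the condition in Theorem 1 is the *finite uniform scattering rank* of Maarand and Uustalu [19]. The automaton in Appendix A.2 adapts their truncated automaton, and what we add is its annotation with first-order assertions. The role of connected loops and lexicographic normal forms is due to Ochmański [22], and the pumping argument in Appendix A.5 follows [12, 20]. Tracking boundedly many pieces of an execution also resembles the sequentialization of Lal and Reps [16].

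Our lower bound uses parity constraints in the style of Cai, Fürer and Immerman [3]. Refuting invariants by alternating program steps with jumps between indistinguishable states is a known method, see Padon et al. [23].

Lamport and Schneider [17] and Cohen and Lamport [4] relate an interleaved state to a serial one by undoing pre phases and completing post phases. Our translation has the same outline. Their relations involve transitive closures, which are not first-order when transactions loop. Frenkel et al. [9] study proof simplification by forward-backward reasoning and prophecy.

Laarman [15] derives dynamic movers from stubborn sets. Herbreteau et al. [13] and Enea et al. [6] study the complexity of constructing small reductions and of checking their soundness. These works do not address the definability of invariants.

## 7 Conclusions

For independence given by read and write sets, the relative proving power of regular reductions over all structures is determined by spread. Conflict-based dynamic transactions and fixed-order sleep sets leave the class of programs with first-order proofs unchanged. A minimal regular reduction enlarges it exactly when it aligns independent loops.

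We leave open whether all of Theorem 1 holds within Presburger arithmetic, and whether its condition is decidable. We also make no claim that the translated invariants are small.

## References

1. A. V. Anisimov, D. E. Knuth. Inhomogeneous sorting. *Int. J. Comput. Inf. Sci.* 8, 1979.
2. A. R. Bradley. SAT-based model checking without unrolling. VMCAI 2011.
3. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
4. E. Cohen, L. Lamport. Reduction in TLA. CONCUR 1998.
5. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7, 1978.
6. C. Enea, A. Farzan, D. Klumpp. On the complexity of checking soundness of natural reductions. arXiv:2605.13780, 2026.
7. A. Farzan, D. Klumpp, A. Podelski. Sound sequentialization for concurrent program verification. PLDI 2022.
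8. A. Farzan, A. Vandikas. Reductions for safety proofs. POPL 2020. arXiv:1910.14619.
9. E. Frenkel, K. L. McMillan, O. Padon, S. Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. arXiv:2604.15266, 2026.
10. P. Godefroid. *Partial-Order Methods for the Verification of Concurrent Systems.* LNCS 1032, 1996.
11. H. Günther, A. Laarman, A. Sokolova, G. Weissenbacher. Dynamic reductions for model checking concurrent software. arXiv:1611.09318, 2016.
12. K. Hashiguchi. Recognizable closures and submonoids of free partially commutative monoids. *Theor. Comput. Sci.* 86, 1991.
13. F. Herbreteau, S. Larroze-Jardiné, I. Walukiewicz. Partial-order reduction is hard. CONCUR 2025.
14. V. Kahlon, C. Wang, A. Gupta. Monotonic partial order reduction: An optimal symbolic partial order reduction technique. CAV 2009.
15. A. Laarman. Stubborn transaction reduction. arXiv:1802.02685, 2018.
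16. A. Lal, T. Reps. Reducing concurrent analysis under a context bound to sequential analysis. CAV 2008.
17. L. Lamport, F. B. Schneider. Pretending atomicity. Technical report, 1989.
18. R. J. Lipton. Reduction: A method of proving properties of parallel programs. *Comm. ACM* 18, 1975.
19. H. Maarand, T. Uustalu. Reordering derivatives of trace closures of regular languages. CONCUR 2019. arXiv:1908.03551.
20. A. Muscholl, D. Peled. Message sequence graphs and decision problems on Mazurkiewicz traces. MFCS 1999.
21. R. Nagasamudram, A. Banerjee, D. A. Naumann. Alignment complete relational Hoare logics for some and all. *Log. Methods Comput. Sci.* 21(4), 2025.
22. E. Ochmański. Regular behaviour of concurrent systems. *Bull. EATCS* 27, 1985.
23. O. Padon, N. Immerman, S. Shoham, A. Karbyshev, M. Sagiv. Decidability of inferring inductive invariants. POPL 2016.
24. R. J. Parikh. On context-free languages. *J. ACM* 13, 1966.
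25. R. Shemer, A. Gurfinkel, S. Shoham, Y. Vizel. Property directed self composition. CAV 2019. arXiv:1905.07705.

## A Proofs

Section A.1 introduces patches. Sections A.2–A.4 prove Theorem 1, Section A.5 proves Theorem 2, and Sections A.6–A.7 prove Theorem 3. We write $\mathcal A(u)$ for the state, or set of states, that an automaton reaches on the word $u$.

*Proof of Lemma 1.* Let $(J_\theta)$ be the proof along $\mathcal B$, and put

$$I_q=\bigcup_{u\,:\,q\in\mathcal A(u)}\ \bigcap_{\theta\in\mathcal B(u)}J_\theta .$$

Only finitely many sets $\mathcal B(u)$ occur, so $I_q$ is definable. The intersection for the empty word contains $\mathit{Init}$. An $\alpha$-step leads from the intersection for $u$ into that for $u\alpha$. If $\mathcal A$ accepts $u$, then $\mathcal B(u)$ contains an accepting state, so the intersection avoids $\mathit{Bad}$. ∎

### A.1 Patches

A *patch* $e$ consists of a *footprint* $F\subseteq\Sigma$, old values for $\mathrm{acc}(F)$, and new values for $\mathrm{wr}(F)$. If a state $s$ has these old values, then $se$ is the result of writing the new values. Otherwise $se$ is undefined. The *empty patch* has $F=\emptyset$ and is the identity. The following facts are immediate from the definitions.

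- **P1.** Every step $s\xrightarrow{\alpha}s'$ determines a *step patch* $d$ with footprint $\{\alpha\}$ and $s'=sd$. Whenever $rd$ is defined, $r\xrightarrow{\alpha}rd$.
- **P2.** If $see'$ is defined for some $s$, then the composite $ee'$ is a patch whose footprint is the union of the two footprints.
- **P3.** If $e$ and $e'$ have independent footprints, then $see'=se'e$. Either side is defined exactly when both $se$ and $se'$ are.

For sets of states $X,Y$, we write $\{X\}\,e\,\{Y\}$ if $re\in Y$ for every $r\in X$ at which $e$ is defined. These triples compose as Hoare triples do.

There are finitely many footprints, and a patch with a given footprint is a tuple of values. Hence first-order formulas can quantify over patches, and can express $\{X\}\,e\,\{Y\}$ for definable $X$ and $Y$.

### A.2 Bounded Spread Is Sufficient

Assume condition (2) of Theorem 1. Let $(I_q)$ be a proof along a deterministic automaton $\mathcal A$ for $R$, with initial state $q_0$.

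A *shape* is a sequence $\theta=(q_1,F_1,q_1')\cdots(q_m,F_m,q_m')$, where $q_j,q_j'$ are states of $\mathcal A$ and $F_j\subseteq\Sigma$. Define

$$J_\theta=\big\{\,s_0e_1\cdots e_m\ \big|\ s_0\in\mathit{Init},\ e_j\text{ has footprint }F_j,\ \{I_{q_j}\}\,e_j\,\{I_{q_j'}\}\,\big\}.$$

This set is definable. Write $\theta\xrightarrow{\alpha}\theta'$ if $\theta'$ arises from $\theta$ as follows.

1. Insert a triple $(q,\{\alpha\},q')$ with $q\xrightarrow{\alpha}q'$, at a place where all later footprints are independent of $\alpha$.
2. Any number of times, merge adjacent triples $(p,F,p')(p',F',p'')$ into $(p,F\cup F',p'')$.

In this case, every $\alpha$-step from $J_\theta$ ends in $J_{\theta'}$. Indeed, its step patch $d$ satisfies $\{I_q\}\,d\,\{I_{q'}\}$ by P1. It moves to the place of insertion by P3, and the merges are justified by P2.

Let $\mathcal B$ be the automaton with these transitions on the shapes of length at most $k$. Its initial state is the empty shape. It accepts at the shapes $(q_0,F,q)$ with $q$ accepting, and also at the empty shape if $q_0$ is accepting. For an accepting shape, $J_\theta$ is contained in some $I_q$ with $q$ accepting. So $(J_\theta)$ is a proof along $\mathcal B$.

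By Lemma 1, it remains to show that $\mathcal B$ accepts each $x\in R'$. Take an equivalent $w\in R$ with spread at most $k$. To a prefix $U$ of $x$, assign the shape that lists the blocks of $U$ in $w$. Each block contributes its letters and the states at its two ends in the run of $\mathcal A$ on $w$.

Let $p$ be the event that follows $U$ in $x$. The events of $U$ that come after $p$ in $w$ are ordered differently by $x$ and $w$, so they are independent of $p$. Inserting $p$ and merging it with the blocks it touches is therefore a transition of $\mathcal B$. The final shape describes all of $w$ and is accepting. ∎

### A.3 Replaying a Word

Both lower bounds use a mechanism that enforces the equivalence class of a given word $x$. Number the events by their positions in $x$. For an event $p$ and a shared variable $\xi$, let $\mathrm{last}(p,\xi)$ be the last position before $p$ that writes $\xi$, or $0$ if there is none.

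A *control state* consists of a *cut* $c=(c_1,\dots,c_n)$ and a *stamp* for each shared variable. The cut stands for the first $c_i$ events of each thread $i$, which count as executed. Initially, all entries and stamps are $0$.

An action $\alpha$ of thread $i$ can *fire* if it labels that thread's next event $p$, and every shared $\xi\in\mathrm{acc}(\alpha)$ has stamp $\mathrm{last}(p,\xi)$. Firing increments $c_i$ and sets the stamps of the shared variables in $\mathrm{wr}(\alpha)$ to $p$.

A control state is *complete* if all events are executed. It is *dead* if some unexecuted event $p$ accesses a variable whose stamp exceeds $p$.

**Lemma 2.**

1. *A word leads from the initial control state to a complete one if and only if it is equivalent to $x$.*
2. *Successors of dead states are dead.*
3. *Let $y$ be a prefix of a word equivalent to $x$, and let $\alpha$ fire after $y$. Then $y\alpha$ is again such a prefix, or it leads to a dead state.*

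*Proof.* (1) A word fires to completion exactly when it has the events of $x$, and each event sees the same last writers as in $x$. This says that the writers of each variable occur in the same order as in $x$, and that each reader has the same place among them. That is equivalence.

(2) Stamps only increase, and $p$ needs stamps smaller than $p$ in order to fire.

(3) Let $p$ be the event that fires. If $y$ contains all earlier events of $x$ that conflict with $p$, then $y\alpha$ is such a prefix. Otherwise, some unexecuted $p'<p$ conflicts with $p$ on a shared variable $\xi$.

Suppose $p'$ writes $\xi$. Then $p'\le\mathrm{last}(p,\xi)$, and the latter event is in $y$ because $p$ can fire. So $p'$ is in $y$ too, a contradiction. Hence $p$ writes $\xi$, and the new stamp $p$ exceeds $p'$. ∎

### A.4 Bounded Spread Is Necessary

Assume that condition (2) of Theorem 1 fails. For each $k$, choose $x_k\in R'$ such that $\mathrm{spread}(x_k,w)>k$ for all $w$ in

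$$W_k=\{w\in R\mid w\sim x_k\}.$$

This set is finite and may be empty. Let $\mathcal A$ be a deterministic automaton for $R$.

**The program.** We first build a finite structure for each $k$. A *slot* is a pair $(i,j)$, where $j$ lies between $0$ and the number of events of thread $i$ in $x_k$. The elements of the structure are the stamps $0,\dots,|x_k|$ and the triples $(i,j,g)$, where $(i,j)$ is a slot and $g\in\mathbb F_2^{W_k}$.

A state is *well formed* if each $\ell_i$ holds a triple $(i,c_i,g_i)$ and each shared variable holds a stamp. Such a state has a control state for the replay of $x_k$, and a *charge* $\chi=\sum_i g_i$.

The structure has the following relations. Those on states contain only well-formed states.

- The relation of $\alpha\in\Sigma_i$ fires $\alpha$ in the replay and leaves $g_i$ unchanged. It involves only $\mathrm{acc}(\alpha)$.
- $\mathit{Init}$ holds if the control state is initial and $\chi=0$.
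- $\mathit{Bad}$ holds if the control state is complete and $\chi_w=1$ for all $w\in W_k$.
- $I_q$ holds if some word $u$ with $\mathcal A(u)=q$ leads to the control state, and $\chi_w=0$ for every $w\in W_k$ that has $u$ as a prefix.

Our program is over the disjoint union of these structures, in their common finite relational signature.

The atomic formulas $I_q$ form a proof along $R$. The empty word witnesses the initial condition. Steps preserve the charge, and a word with prefix $u\alpha$ also has prefix $u$, which gives inductiveness. Finally, let $q$ be accepting and let $u$ witness a complete state of $I_q$. Then $u\in W_k$ by Lemma 2(1), so $\chi_u=0$ and the state is not bad.

**Lemma 3.** *Let $k=2^d$ and $w\in W_k$. Let $s$ be a well-formed state of the $k$-th component whose cut $c$ has more than $k$ blocks in $w$. Let $s'$ arise from $s$ by toggling coordinate $w$ of $g_1$. Then $s$ and $s'$ satisfy the same formulas of quantifier depth at most $d$.*

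*Proof.* A *flip* is a partial map $f$ from the slots of this component to $\mathbb F_2$. It acts on a triple $(i,j,g)$ by adding $f(i,j)$ to $g_w$, and is undefined on the triple if $f(i,j)$ is undefined. It fixes the stamps and all other components. Consider the equations

$$f(i,j-1)+f(i,j)=0\quad\text{for each event }(i,j),$$
$$\textstyle\sum_i f(i,c'_i)=0\quad\text{for each cut }c'\text{ that is a prefix of }w.$$

A flip that satisfies all equations whose slots lie in its domain acts as a partial isomorphism. The event equations ensure that it preserves the action relations. The relations $\mathit{Init}$, $\mathit{Bad}$ and $I_q$ depend on the $w$-coordinates only through $\chi_w$, and only at cuts that are prefixes of $w$. So the prefix equations ensure that it preserves them as well.

Call a flip *$m$-consistent* if, for every set of at most $m$ equations, it has a total extension that satisfies them. A $2m$-consistent flip has an $m$-consistent extension to any further slot. Otherwise each of the two values would be refuted by at most $m$ equations, and together these would refute the flip. A $1$-consistent flip acts as a partial isomorphism.

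Flips act as involutions, so these extensions answer moves on both sides of the Ehrenfeucht–Fraïssé game. Hence a $2^d$-consistent flip preserves formulas of quantifier depth $d$.

Let $f$ have domain $\{(i,c_i)\mid 1\le i\le n\}$, with value $1$ for $i=1$ and $0$ otherwise. It maps $s$ to $s'$. Suppose it is not $k$-consistent. By linear algebra, some sum of at most $k$ equations then mentions only slots in its domain, and mentions $(1,c_1)$.

An event equation has an even number of slots of each thread, and a prefix equation has exactly one. So the sum uses an odd number of prefix equations, and its left side is exactly $\sum_i f(i,c_i)$.

For an event $p=(i,j)$, evaluate this identity of linear forms at the total flip that is $1$ exactly on the slots $(i,j')$ with $j'\ge j$. The form of an event has value $1$ if and only if that event is $p$. The form of a cut has value $1$ if and only if the cut contains $p$.

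Thus $c$ is a symmetric difference of at most $k$ single events and prefixes of $w$. A symmetric difference of $k$ intervals has at most $k$ blocks, a contradiction. ∎

Now suppose that $(I'_q)$ is a proof along a deterministic automaton $\mathcal A'$ for $R'$, with formulas of quantifier depth at most $d$. Let $k=2^d$. For each $w\in W_k$, choose a prefix $U_w$ of $x_k$ with more than $k$ blocks in $w$.

Execute $x_k$ from an initial state of the $k$-th component. On reaching $U_w$, toggle coordinate $w$ of $g_1$. By inductiveness and Lemma 3, the state after each prefix $u$ lies in $I'_{\mathcal A'(u)}$. At the end, each coordinate has been toggled once, so the state is bad. But $\mathcal A'$ accepts $x_k$. This contradiction proves Theorem 1. ∎

*Proof of Corollary 1.* Consider the reductions

$$R_1=(\alpha\beta)^*(\alpha^*\cup\beta^*),\qquad R_2=(\alpha\alpha\beta)^*(\alpha^*\cup\beta^*\cup\alpha\beta^*).$$

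Their only words equivalent to $\alpha^{2m}\beta^{2m}$ are $w_1=(\alpha\beta)^{2m}$ and $w_2=(\alpha\alpha\beta)^m\beta^m$.

Suppose $R_1\preceq R'$ and $R_2\preceq R'$, with a common bound $k$ from Theorem 1. Take $x\in R'$ in this class, and let its prefix of length $m$ have $i$ letters $\alpha$ and $j$ letters $\beta$. That prefix has at least $|i-j|$ blocks in $w_1$, and at least $|i/2-j|-1$ blocks in $w_2$. Hence $i\le4k+2$ and $m\le9k+4$, which fails for large $m$. ∎

### A.5 Connected Loops

We prove Theorem 2. Clearly (1) implies (2). Let $\mathcal A$ be the automaton that defines the loops of $R$, with state set $Q$.

**(3) implies (1).** Let $x\in L$, let $w\in R$ be equivalent to it, and let a prefix of $x$ have the blocks $u_1,\dots,u_m$ in

$$w=v_1u_1\cdots v_mu_mv_{m+1}.$$

Then $v_2,\dots,v_m$ are nonempty, and $v_h$ is independent of $u_j$ for $h\le j$.

For $2\le h\le m$, record the state of $\mathcal A$ before $v_h$ and the set $A_h$ of letters of $u_h\cdots u_m$. The $A_h$ form a descending chain of nonempty sets, so there are at most $|Q||\Sigma|$ different records.

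If $h<j$ had the same record, then $v_hu_h\cdots v_{j-1}u_{j-1}$ would be a loop. The letters of its $u$-parts lie in $A_j$, and those of its $v$-parts are independent of $A_j$. The loop would not be connected. Hence $m\le|Q||\Sigma|+1$, and Theorem 1 applies.

**(2) implies (3).** Let $z$ be a disconnected loop. Choose $u$ leading to a state with this loop and $v$ leading from there to acceptance, so that $w_m=uz^mv\in R$ for all $m$.

Let $z_1,\dots,z_r$, with $r\ge2$, be the projections of $z$ onto the connected components of its letters under conflict. The actions of one thread conflict with each other, so we may assume that thread 1 occurs in $z_1$ and thread 2 in $z_2$.

We define a Presburger program. Initially, all threads hold the same number $m\ge0$, and they replay $w_m$. For $h=1,2$, thread $h$ also has a private counter $a_h$, initially $1$, which it doubles at its first event in each copy of $z$. A state is bad if it is complete and $a_1\ne a_2$. All of this is definable because $w_m$ is periodic between $u$ and $v$.

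*There is no proof along $L$.* The word $uz_1^m\cdots z_r^mv$ lies in $L$. Let $s(m,a)$ be the program state after $uz_1^m$, with $a_1$ replaced by $a$. Let $q_m$ be the state that a deterministic automaton for $L$ reaches on this prefix.

In any proof, the assertion at $q_m$ contains $s(m,2^m)$. It contains no other $s(m,a)$, because the rest of the word leads from there to a bad state. The sequence $q_m$ is ultimately periodic, so the proof would define $a=2^m$. This is impossible, since Presburger functions grow at most linearly.

*There is a proof along $R$.* Say that a control state for $w_m$ is *live at $q$* if it is reached by a prefix $y$ of a word equivalent to $w_m$, with $\mathcal A(y)=q$. We first show that this is definable, with $m$ as a variable.

By Ochmański's theorem [22], the closure under $\sim$ of a regular expression whose stars are applied only to connected words is regular. So the closure $M$ of $uz_1^*\cdots z_r^*v$ is regular. A word of $M$ is equivalent to $w_m$ exactly when it has the same letter counts.

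The letter counts of a regular language are Presburger definable [24]. Marking the letters of $y'$ shows that this also holds for the pairs of counts of $y$ and $y'$ with $yy'\in M$ and $\mathcal A(y)=q$. The counts of $y$ determine the cut, and each stamp is the last executed position that writes its variable. So liveness at $q$ is definable.

When the cut is a prefix of $w_m$, thread 1 has doubled $\delta$ more times than thread 2, for a definable $\delta\in\{-1,0,1\}$. Call such a state *balanced* if $a_1=2^\delta a_2$.

Let $I_q$ say that all threads hold the same $m\ge0$, and that one of the following holds.

- The control state is dead.
- The control state is live at $q$. Moreover, if its cut is a prefix of $w_m$ on which $\mathcal A$ reaches $q$, then the state is balanced.

Initial states satisfy the assertion at the initial automaton state. Consider a step $\alpha$ from $I_q$, with $q\xrightarrow{\alpha}q'$, whose target is not dead. By Lemma 2, the source is live at $q$ through some $y$, and the target is live at $q'$ through $y\alpha$.

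Suppose the new cut is a prefix $\pi$ of $w_m=\pi\rho$ with $\mathcal A(\pi)=q'$. Then $y\alpha\rho$ belongs to $R$ and is equivalent to $w_m$. Minimality gives $y\alpha=\pi$. So the source was balanced, and therefore so is the target.

Finally, a complete state is not dead. If it is live at an accepting $q$, then its witness is $w_m$ by minimality. So in $I_q$ it is balanced with $\delta=0$, and is not bad. ∎

*Proof of Corollary 2.* The lexicographically least words form a regular language [1]. Suppose that a loop $z$ of the resulting reduction splits into independent alphabets $A$ and $B$. Cut $z^m$ into maximal factors over $A$ or over $B$. Adjacent factors commute, so their first letters must increase strictly. This is impossible for $m>|\Sigma|$, and Theorem 2 applies.

Now order the actions by thread number. By symmetry, the words that are greatest in their class when read from the right also form a conservative reduction. Monotonic reduction admits a word if, whenever an event precedes an event $p$ of a lower thread, a chain of conflicts leads from it either to $p$ or to an event before $p$ of a thread lower than that of $p$.

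The words just described have this property. In the prefix ending at $p$, every event has a chain of conflicts to a maximal event, and $p$ has the highest thread among the maximal events. By Lemma 1, a reduction that contains a conservative one is conservative. ∎

### A.6 Eliminating Pre Phases

Fix a transaction proof. Every step into phase $\mathrm{post}_i$ ends in $c^L_i$, so we may assume $I_{\mathrm{post}_i}\subseteq c^L_i$. Put

$$X_i=I_{\mathrm{ext}}\cup I_{\mathrm{pre}_i}\cup I_{\mathrm{post}_i}.$$

This set is closed under the steps of thread $i$ and is disjoint from $\mathit{Bad}$. Definition 4 also gives:

$(\ast)$ For $\alpha\in\Sigma_i$, an $\alpha$-step from $X_i\setminus c^R_\alpha$ or from $I_{\mathrm{post}_i}$ ends in $I_{\mathrm{ext}}\cup I_{\mathrm{post}_i}$.

A pre phase may test unboundedly many moving conditions. The next lemma shows that it is enough to remember the last step of each action.

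**Lemma 4.** *For each thread $i$ and each $F\subseteq\Sigma_i$ there is a definable set $Q_F$, with $Q_\emptyset=S$, such that:*

1. *If $s\in Q_F$ and $s\xrightarrow{\beta}s'$ with $\beta\notin\Sigma_i$, then $\beta$ is independent of $F$ and $s'\in Q_F$.*
2. *If $s\in Q_F\cap c^R_\alpha$ and $s\xrightarrow{\alpha}s'$ with $\alpha\in\Sigma_i$, then $s'\in Q_{F\cup\{\alpha\}}$.*

*Proof.* For $F\ne\emptyset$, let $s\in Q_F$ if there are $\gamma\in F$ and a step $r\xrightarrow{\gamma}r'$ such that, with $G=F\setminus\{\gamma\}$,

$$r\in c^R_\gamma,\qquad s\in Q_G,\qquad s\text{ agrees with }r'\text{ outside }\mathrm{wr}(G).$$

We use induction on $|F|$. For $F=\emptyset$, claim (1) is trivial, and the given step witnesses claim (2). Otherwise, take witnesses $\gamma,r,r'$ for $s$.

(1) Let $d$ be the step patch. By induction, $\beta$ is independent of $G$ and $sd\in Q_G$. So $r'$ agrees with $s$ on $\mathrm{acc}(\beta)$, and $r'\xrightarrow{\beta}r'd$. By M1, $\beta$ is independent of $\gamma$, and $rd\xrightarrow{\gamma}r'd$ with $rd\in c^R_\gamma$. This step witnesses $sd\in Q_F$.

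(2) By induction, $s'\in Q_{G\cup\{\alpha\}}$. If $\alpha=\gamma$, this is the claim. Otherwise, the same $\gamma,r,r'$ witness $s'\in Q_{F\cup\{\alpha\}}$. ∎

Call a patch $e$ *admissible for $j$* if its footprint lies in $\Sigma_j$ and $\{Y\}\,e\,\{Y\}$ holds for each of the following sets $Y$:

- the set $X_j$;
- each $c^L_i$ with $i\ne j$;
- each $Q_F$ with $F\subseteq\Sigma_i$ and $i\ne j$.

All these sets are closed under the steps of $j$. Hence the empty patch, the step patches of $j$, and composites of admissible patches are admissible.

A *presentation* of a state $s$ with *base* $\sigma$ is an equation $s=\sigma e_1\cdots e_n$ in which each $e_j$ is admissible for $j$, the footprints $F_j$ are pairwise independent, and $\sigma e_j\in Q_{F_j}$ for all $j$. Informally, $\sigma$ is a serial state, and $e_j$ is the uncommitted work of thread $j$.

Let $K$ be the set of states that have a presentation with base in $I_{\mathrm{ext}}$. Let $K_i$ be the set of states that have one with base in $I_{\mathrm{post}_i}$ and $F_i=\emptyset$. These sets are definable.

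**Lemma 5.** *We have $\mathit{Init}\subseteq K$, $K\cap\mathit{Bad}=\emptyset$ and $K_i\subseteq c^L_i$. The set $K\cup K_i$ is closed under the steps of thread $i$.*

*Proof.* Empty patches present the initial states. For $s\in K$, the variable $\ell_j$ has the same value in $s$ as in $\sigma e_j\in X_j$, so no thread $j$ is at its error location. For $s\in K_i$, the base lies in $c^L_i$, and all patches of the presentation preserve this set.

Now let $s\in K\cup K_i$ and $s\xrightarrow{\alpha}sd$, with $\alpha\in\Sigma_i$ and step patch $d$. For $j\ne i$, the state $s$ arises from $\sigma e_j\in Q_{F_j}$ by patches that preserve $Q_{F_j}$. So $s\in Q_{F_j}$, and $\alpha$ is independent of $F_j$ by Lemma 4(1).

By P1 and P3, it follows that $\sigma e_i\xrightarrow{\alpha}\sigma e_id$. The patch $e_i'=e_id$ is admissible for $i$, and its footprint is independent of the other footprints. There are two cases.

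- The base is in $I_{\mathrm{ext}}$ and $\sigma e_i\in c^R_\alpha$. Replace $e_i$ by $e_i'$. By Lemma 4(2), this presents $sd$ as a member of $K$.
- Otherwise, $\sigma e_i$ lies in $X_i\setminus c^R_\alpha$ or in $I_{\mathrm{post}_i}$. By $(\ast)$, the state $\sigma'=\sigma e_i'$ lies in $I_{\mathrm{ext}}\cup I_{\mathrm{post}_i}$. Take $\sigma'$ as the base, and replace $e_i$ by the empty patch. For $j\ne i$, admissibility of $e_i'$ gives $\sigma'e_j=\sigma e_je_i'\in Q_{F_j}$. This presents $sd$ as a member of $K\cup K_i$. ∎

### A.7 Eliminating Post Phases

Call a patch $e$ with footprint $F\subseteq\Sigma\setminus\Sigma_i$ *passable by $i$* if the following holds for every $r\in c^L_i$ at which $e$ is defined: $re\in c^L_i$, and every action of $i$ that is enabled at $re$ is independent of $F$.

The empty patch is passable. By M2, so are the step patches of other threads. A composite $ee'$ of passable patches is passable too. Indeed, an action of $i$ enabled at $ree'$ is independent of the footprint of $e'$. It is therefore enabled at $re$, and so is independent of the footprint of $e$.

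For sets $B$ of threads and $i\in B$, define by recursion on $|B|$:

$$J_B=K\cup\bigcup_{i\in B}H_{B,i},$$
$$H_{B,i}=\big\{\,re\ \big|\ r\in K_i,\ e\text{ is passable by }i,\ \{K\}\,e\,\{J_{B\setminus\{i\}}\}\,\big\}.$$

These sets are definable, and $B\subseteq B'$ implies $J_B\subseteq J_{B'}$ by induction. Informally, thread $i$ is in its post phase at $r$, and $e$ is what the other threads have done in the meantime. The triple says that $e$ will be harmless however that post phase ends.

**Lemma 6.** *The set $J_B$ is closed under the steps of all threads in $B$, and is disjoint from $\mathit{Bad}$.*

*Proof.* We use induction on $|B|$. Let thread $j\in B$ take a step $s\xrightarrow{\alpha}sd$ from $s\in J_B$, with step patch $d$.

1. Suppose $s\in K$. Then $sd\in K\cup K_j$ by Lemma 5. The empty patch shows that $K_j\subseteq H_{B,j}$.
2. Suppose $s=re\in H_{B,i}$ with $i\ne j$. The patch $ed$ is passable by $i$. By induction, $J_{B\setminus\{i\}}$ is closed under the steps of $j$, so $\{K\}\,ed\,\{J_{B\setminus\{i\}}\}$ holds. Hence $sd\in H_{B,i}$.
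3. Suppose $s=re\in H_{B,j}$. Since $r\in K_j\subseteq c^L_j$, the action $\alpha$ is independent of the footprint of $e$. So $sd=rde$, and $rd\in K\cup K_j$ by Lemma 5. If $rd\in K_j$, then $sd\in H_{B,j}$. If $rd\in K$, then $sd\in J_{B\setminus\{j\}}\subseteq J_B$.

This proves closure. For safety, recall that $K$ avoids $\mathit{Bad}$, and suppose that some $s\in H_{B,i}$ is bad.

We have $H_{B,i}\subseteq c^L_i$, so by M3 thread $i$ has a run from $s$ that leaves $H_{B,i}$. By case 3, the first state of this run outside $H_{B,i}$ lies in $J_{B\setminus\{i\}}$. That state is bad, because no thread leaves its error location. This contradicts the induction hypothesis. ∎

Thus $J_{\{1,\dots,n\}}$ is a definable invariant of the full system. Every set in its construction was given by an explicit formula, which proves Theorem 3. ∎

### A.8 Limits

*Proof of Proposition 1.* The shared variables are $N\ge0$ and $a,b,y,f$, the last four initially $0$. Put

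$$h=\max(0,\min(a,b,N-b)),\qquad T(h)=h(h+1)/2.$$

To *adjust* $y$ means to add to it the change in $T(h)$ that the current step causes. Incrementing $a$ or $b$ changes $h$ to some $h'$ with $|h'-h|\le1$. The amount added is then $h'$, $0$ or $-h$, so adjusting is Presburger definable.

Thread 1 has a self-loop $\alpha$ that increments $a$ and adjusts $y$. It also has an edge $\gamma$ to its error location, with guard $f=1\wedge y\ne0$. Thread 2 has a self-loop $\beta$, with guard $f=0\wedge b<N$, that increments $b$ and adjusts $y$. It also has an exit edge $\delta$, with guard $b=N$, that sets $f$ to $1$.

The actions $\alpha$ and $\beta$ commute, since each increments its own counter and preserves $y-T(h)$, and $\alpha$ does not affect the guard of $\beta$. The action $\alpha$ is independent of $\delta$. Both compositions of $\beta$ and $\gamma$ are empty. So $\alpha$ and $\beta$ commute with all actions of the other thread.

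Take $c^R_\alpha=c^R_\beta=S$, and let all other conditions be empty. A transaction proof states that there is no error, that $y=0$, and that

- $a=0$ in the phases $\mathrm{ext}$ and $\mathrm{pre}_2$;
- $b\in\{0,N\}$ in the phases $\mathrm{ext}$ and $\mathrm{pre}_1$.

The assertions for the post phases are empty. This is inductive because $h=0$ throughout and $\gamma$ is disabled.

In the full system, consider the states at the initial locations with $N=2m$, $a=b=m$ and $f=0$. The one with $y=T(m)$ is reachable. From all others, $\beta^m\delta\gamma$ leads to an error. A definable invariant would therefore define $T$, which is impossible in Presburger arithmetic. ∎

*Proof of Proposition 2.* Thread $i\le n$ negates a shared bit $x_i$ twice. Its first step requires $p_i=d_i=0$ and sets the private bit $p_i$. Its second step requires $p_i=1$, clears $p_i$, and sets the shared bit $d_i$. One more thread goes to its error location if all $d_i$ are $1$ and all $x_i$ are $0$. Initially, $p=d=0$ and some $x_i$ is $1$.

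Give the first step of thread $i$ the right-moving condition $d_i=0$, and let all other conditions be empty. M1 holds, since the only conflicting action of another thread is then disabled.

A transaction proof excludes the error and fixes all bits $p_j$ according to the phase. In phase $\mathrm{ext}$ it has the clause $\bigvee_jx_j$, and in phase $\mathrm{pre}_i$ the clause $\neg x_i\vee\bigvee_{j\ne i}x_j$. These are $O(n^2)$ clauses in total.

For $z\in\{0,1\}^n$, let $s_z$ be the error-free state with $x=p=z$ and $d=0$. It can reach an error, so every clausal invariant has a clause that is false at $s_z$.

Suppose one clause is false at both $s_z$ and $s_{z'}$, where $z_i\ne z_i'$. Then it does not mention $x_i$. So it is also false at the state obtained from $s_z$ by negating $x_i$, and that state is reachable. Hence the $2^n$ states $s_z$ require distinct clauses. ∎
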